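# Type Classes and Twice-Universal Simulation for Positive Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many classes are needed to partition the sequences of length $n$ so that every hidden Markov source in a given family is uniform on each class up to a factor $e^{\varepsilon}$. For a compact, polynomially parametrized family with strictly positive matrices, the logarithm of this number is $O((\log(n/\varepsilon))^{D+1})$ for $\varepsilon\le n/2$, where $D$ is the dimension of the family modulo conjugation and scaling. Under a nondegeneracy condition, this order is exact whenever $n/\varepsilon$ is large and at most polynomial in $n$. The condition holds for the family of all sources with $s\ge2$ states, $\alpha\ge2$ letters and a small positive floor on the transition probabilities, where $D=(\alpha-1)(s^2-1)$. For nondegenerate families, $(\log n)^{D+1}$ is also the order of the least mutual information between input and output of a universal simulator that preserves probabilities within a factor $e^{1/n}$ outside an exponentially unlikely set. In a nested sequence of positive families, one simulator attains the upper bound of the smallest family containing a stationary source. The same term appears in a converse that holds for every individual sequence.**

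## I. Introduction

A universal simulator receives fair random bits and a training sequence $X^n$ from an unknown source $P$ in a family $\mathcal P$. It returns a sequence $Y^n$ that should follow the law $P$ while depending on $X^n$ as little as possible. For Markov sources of known order, Merhav and Weinberger [1] showed that it is optimal to draw uniformly from the type class of $X^n$. The mutual information is then about $\frac m2\log n$ for $m$ parameters, like the redundancy in universal coding.

Seroussi [2] defined classes for individual sequences through the Lempel–Ziv (LZ) parsing. Martín, Merhav, Seroussi and Weinberger [3] treated Markov sources of unknown order. They also isolated the combinatorial problem behind these schemes, which is to find few classes on each of which probability is nearly constant. They noted that their individual sequence converse is too coarse to detect the cost of the model.

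We solve this problem for positive hidden Markov sources, up to constant factors in the logarithm of the number of classes. Call a partition of the sequences of length $n$ *$\varepsilon$-faithful* for $\mathcal P$ if it has the following property.

P1. For all $x,y$ in the same class and all $P\in\mathcal P$, $\;|\log P(x)-\log P(y)|\le\varepsilon$.

Let $N(n,\varepsilon)$ be the least number of classes in such a partition.

Classical types achieve $\varepsilon=0$ with polynomially many classes, but they rely on the state being a function of the observed past [4]. For a fixed Markov measure, the guarantee of [2] is $\varepsilon=O(n/\log n)$, and that of the twice-universal classes of [3] is at best of order $\sqrt{n\log n}$. For hidden Markov sources that forget their past at rate $\tau^k$, one can use Markov types of order $k$, together with the first $k$ symbols. This gives $\varepsilon=O(n\tau^k)$ and $\log N=O(\alpha^k\log n)$. The resulting bound on $\log N$ is a power of $n/\varepsilon$, and it is vacuous for bounded $\varepsilon$ when $\tau\ge1/\alpha$.

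Our main result is that, for the positive nondegenerate families defined in Section II,

$$\log N(n,\varepsilon)\asymp\Big(\log\frac n\varepsilon\Big)^{D+1}\tag{1}$$

when $n/\varepsilon$ is large and at most polynomial in $n$. The integer $D$ is computed by linear algebra. For example, binary two-state hidden Markov sources with probabilities bounded away from zero need $\exp(\Theta(\log^4n))$ classes for $\varepsilon=1$. Thus these families admit quasi-polynomially many types. They do not admit polynomially many, even if $\varepsilon=n^{0.99}$ is tolerated.

The same exponent governs simulation. Let $Q$ be the output law, and consider the following variant of the requirements in [3].

C1. For some $c>0$, $|\log Q(y)-\log P(y)|\le n^{-c}$ outside a set of exponentially small probability, locally uniformly in the parameter.

C2. Subject to C1, $I(X^n;Y^n)$ is as small as possible.

For stationary sources at interior parameters of a positive nondegenerate family, we show that the minimum has order $(\log n)^{D+1}$. The converse covers all simulators, whether or not they come from a partition. The coding redundancy of these families is only $O(\log n)$ [5], so the model costs of coding and simulation, which agree for Markov sources, have different orders once the state is hidden. We also give a twice-universal simulator, and an individual sequence converse that displays the model cost.

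The closest earlier constructions are the quantized types of Iri and Kosut for exponential families [6], and the approximate sufficient statistics of Hayashi and Tan for i.i.d. data under average error criteria [7]. Polynomial approximation of a log-likelihood is used to summarize data in [8]. Our upper bound combines this idea with the analyticity of products of positive matrices [9], [10] and with invariant theory [11]. The shape of (1) is that of the metric entropy of analytic functions of $D$ variables [12]. The main work is to show that actual sequences produce that many different likelihood functions. For this we recover a matrix family from eigenvalues of its products, in the spirit of [13], and build pairs of words whose exchange adds approximately a prescribed monomial to the log-likelihood.

Section II contains definitions and basic lemmas, and Section III proves (1). Sections IV and V treat the stochastic and the individual sequence settings.

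## II. Preliminaries

The alphabet $\mathcal A$ has $\alpha\ge2$ letters, and logarithms are natural. Constants may depend on the family but never on $n$ or $\varepsilon$, and the value of $C$ may change between occurrences.

A *positive hidden Markov source* with $s$ states is given by an initial distribution $\pi$ and by $s\times s$ matrices $M_a$, $a\in\mathcal A$, with strictly positive entries and stochastic sum. It assigns to a word $x=x_1\cdots x_n$ the probability

$$P(x)=\pi M_x\mathbf 1,\qquad M_x=M_{x_1}\cdots M_{x_n}.$$

A *positive family* $\mathcal P$ is given by a compact set $\Theta\subset\mathbb R^d$ with nonempty interior, and a polynomial map $\theta\mapsto(M_a(\theta))_a$ whose values on $\Theta$ are of this kind. All initial distributions are allowed, and $P_\theta$ denotes the stationary source with parameter $\theta$. Let $\gamma>0$ be a lower bound on the matrix entries over $\Theta$. Open subsets of $\Theta$ are understood to be nonempty and open in $\mathbb R^d$.

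A direction $v\in\mathbb R^d$ is *trivial* at $\theta$ if, for some matrix $\Gamma$ and scalars $c_a$,

$$\partial_vM_a=\Gamma M_a-M_a\Gamma+c_aM_a\qquad\text{for all }a.\tag{2}$$

The trivial directions form a subspace, whose codimension is constant outside a proper algebraic set of parameters. This constant is the *reduced dimension* $D$ of the family.

The family is *nondegenerate* if $D\ge1$ and, at some $\theta\in\Theta$, the $M_a$ are invertible and no nonzero homogeneous polynomial in the $s^2$ entries vanishes at all the products $M_x$. For each degree, the last condition says that some minor, which is a polynomial in $\theta$, is nonzero. It therefore holds at almost every $\theta$. We call $\theta$ *generic* if these conditions hold there and the trivial directions have codimension $D$.

Two families are of main interest.

- $\mathcal F_{s,\gamma}$ consists of all $s$-state sources with matrix entries at least $\gamma$, where $0<\gamma<1/(\alpha s)$.
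- $\mathcal H_{s,\gamma'}$ consists of Markov chains observed through memoryless channels. Here $M_a=TB_a$, with $T$ stochastic, $B_a$ diagonal and $\sum_aB_a=I$. All transition and emission probabilities are at least $\gamma'$, where $0<\gamma'<1/\max(\alpha,s)$.

*Lemma 1:* For $s\ge2$, both families are nondegenerate. Their reduced dimensions are $(\alpha-1)(s^2-1)$ and $(s-1)(s+\alpha-1)$, respectively.

*Proof.* Take $M_a=TB_a$ with all entries close to $1/(\alpha s)$. Arrange that $T^{-1}$ exists and has no zero entry, and that for two letters $a,b$ the ratios $E_{ii}/E_{11}$, $i\ge2$, of $E=M_a^{-1}M_b$ are multiplicatively independent.

The Zariski closure in $GL_s(\mathbb C)$ of the nonzero multiples of the $M_x$ is a closed semigroup, hence a group. It contains $E$ and the scalars, hence all invertible diagonal matrices, hence $T$. Its Lie algebra is invariant under diagonal conjugation and contains $Te_1e_1^{\top}T^{-1}$, which has no zero entry. It thus contains every matrix unit, and the group is $GL_s(\mathbb C)$.

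Now let $\theta$ be generic. The right side of (2) vanishes only if all $c_a=0$ (multiply by $M_a^{-1}$ and take traces) and $\Gamma$ is scalar. With $T=\sum_aM_a$, preservation of the row sums means

$$(I-T)\Gamma\mathbf 1+\sum_ac_aM_a\mathbf 1=0.$$

The range of $I-T$ is a hyperplane not containing $\mathbf 1$, so these are $s$ independent conditions, even for diagonal $\Gamma$.

In $\mathcal F_{s,\gamma}$, the trivial directions therefore have dimension $s^2-1+\alpha-s$, while $d=\alpha s^2-s$. In $\mathcal H_{s,\gamma'}$, the matrices $M_a^{-1}M_b$ must also stay diagonal, which for almost every $\theta$ holds exactly when $\Gamma$ is diagonal. The trivial directions then have dimension $\alpha-1$, while $d=s(s-1)+s(\alpha-1)$. □

*Lemma 2:* For every positive family there are constants $C$, $\tau<1$ and $\varrho>0$ with the following properties.

(a) For $\theta\in\Theta$, a nonempty word $u$, and nonzero nonnegative row vectors $l,l'$ and column vectors $r,r'$,
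$$\left|\log\frac{(lM_ur)(l'M_ur')}{(lM_ur')(l'M_ur)}\right|\le C\tau^{|u|}.$$

(b) If changing one symbol changes $f:\mathcal A^n\to\mathbb R$ by at most $b$, then for every $P\in\mathcal P$,
$$P(|f-\boldsymbol Ef|\ge t)\le2e^{-t^2/(Cnb^2)}.$$

(c) For $\theta_0\in\Theta$ and $x\in\mathcal A^n$, the function $\ell_x(\theta)=\log\operatorname{tr}M_x(\theta)$ extends holomorphically to the polydisc of radius $\varrho$ about $\theta_0$, where $|\ell_x|\le Cn$.

*Proof.* Part (a) is Birkhoff's contraction theorem [14, Ch. 3]. Part (b) is the bounded differences inequality for contracting Markov chains [15], applied to the chain of symbol–state pairs, whose Dobrushin coefficient is at most $1-\alpha s\gamma$.

For Part (c), let $\eta=\pi/8$. Call a nonzero complex vector *narrow* if its entries lie in a closed sector of angle $\eta$. Let $v$ be narrow, and let $M$ have entries in $[\gamma,1]$. After a rotation and possibly a reflection, the sector is $[0,\eta]$ and $\Sigma=\sum_jv_j$ has argument at least $\eta/2$. Then

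$$\operatorname{Im}(Mv)_i\ge\gamma\operatorname{Im}\Sigma,\qquad \gamma\|v\|_1\cos\eta\le\operatorname{Re}(Mv)_i\le\operatorname{Re}\Sigma.$$

So the entries of $Mv$ have arguments in the shorter interval $[\arctan(\gamma\tan(\eta/2)),\eta]$. Consequently $\tilde Mv$ is narrow and has no zero entry for every complex $\tilde M$ within a fixed distance of $M$. The same holds for transposes.

It follows that, on a polydisc of fixed radius $2\varrho$, all rows and columns of $M_x$ are narrow and have no zero entry. The arguments of the diagonal entries are then within $2\eta$ of that of the first, so the trace does not vanish and $\ell_x$ is holomorphic. Since $\operatorname{Re}\ell_x\le Cn$ and $|\ell_x(\theta_0)|\le Cn$, the Borel–Carathéodory inequality on complex lines through $\theta_0$ gives the bound. □

## III. The number of type classes

*Theorem 1:* Let $\mathcal P$ be a positive family of reduced dimension $D$.

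(a) For $0<\varepsilon\le n/2$,
$$\log N(n,\varepsilon)\le C(\log(n/\varepsilon))^{D+1}.$$

(b) Suppose $\mathcal P$ is nondegenerate. Fix $\beta\ge1$ and an open $\Omega\subset\Theta$. There are $c>0$ and $q_0$ such that, whenever $q_0\le n/\varepsilon\le n^\beta$, every partition that is $\varepsilon$-faithful for $\{P_\theta:\theta\in\Omega\}$ has at least $\exp(c(\log(n/\varepsilon))^{D+1})$ classes.

The partition in Part (a) is explicit. Let $L=\lceil C_1\log(n/\varepsilon)\rceil$, with $C_1$ a large constant. Cover $\Theta$ by finitely many polydiscs of radius $\varrho/2$ centered in $\Theta$. The *type* of $x$ consists of:

- its first $L$ and last $L$ symbols;
- at each center $\theta_0$, the Taylor coefficients of $\ell_x$ of degree less than $L$ in the variable $(\theta-\theta_0)/\varrho$, rounded down to multiples of $\varepsilon/(4L^d)$.

If $n<2L$, we use singleton classes, which already satisfy the bound.

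*Proof of Theorem 1, Part (a).* Let $x,y$ have the same type. By Lemma 2(c) and Cauchy's estimate on lines, the Taylor remainders on the covering polydiscs are at most $2Cn2^{-L}$. Hence $|\ell_x-\ell_y|\le\varepsilon/2$ on $\Theta$.

Apply Lemma 2(a) to the common prefix and to the common suffix. It shows that the $s^2$ ratios $(M_x)_{ij}/(M_y)_{ij}$ are within a factor $\exp(2C\tau^L)\le e^{\varepsilon/2}$ of one another. The ratio of the traces is a weighted average of them. Therefore

$$e^{-\varepsilon}M_y\le M_x\le e^{\varepsilon}M_y\quad\text{entrywise on }\Theta,\tag{3}$$

which implies P1.

To count the types, write

$$\ell_x=\sum_an_a(x)\log\operatorname{tr}M_a+\log t_x,\qquad t_x=\frac{\operatorname{tr}M_x}{\prod_i\operatorname{tr}M_{x_i}},$$

where $n_a(x)$ is the number of occurrences of $a$. The algebra generated by traces of products of $\alpha$ matrices of size $s$ is finitely generated [11]. Applying this to the matrices $M_a/\operatorname{tr}M_a$, we see that every $t_x$ is a polynomial in a fixed finite list $\mathbf t$ of the functions $t_w$.

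These rational functions have zero derivative in trivial directions. By the Jacobian criterion, $\mathbb R[\mathbf t]$ has transcendence degree at most $D$. The polynomials in $\mathbf t$ of degree less than $L$ therefore span a space of dimension $O(L^D)$, by the growth of the affine Hilbert function [16, Ch. 9].

Expand $\log t_x$ as a power series in $\mathbf t-\mathbf t(\theta_0)$. Terms of degree at least $L$ vanish to order $L$ at $\theta_0$. So the vectors of retained Taylor coefficients, for all $x$ together, lie in one subspace of dimension $m=O(L^D)$.

Each coefficient has modulus at most $Cn$. The rounded vector is thus determined by its position relative to $H=O(nL^{2d}/\varepsilon)=e^{O(L)}$ hyperplanes. In dimension $m$, these hyperplanes determine at most $(2H+1)^m=\exp(O(L^{D+1}))$ sign patterns. The number of centers is fixed, and the prefix and suffix contribute a factor $\alpha^{2L}$. □

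The lower bound rests on the next lemma. For $i=(i_1,\dots,i_D)$, write $\rho^i=\prod_j\rho_j^{i_j}$.

*Lemma 3:* Let $\mathcal P$ be nondegenerate and $\Omega\subset\Theta$ open. There are an open $U\subset\Omega$, constants $0<c<\sigma<1$, a function $g$ on $U$ with $|g|\ge c$, and a submersion $\rho:U\to\mathbb R^D$ with $c\le|\rho_j|\le\sigma$, for which the following holds. For every $i$ with sufficiently large integer entries, there are words $v^0,v^1$ of equal length $O(\max_ji_j)$ such that

$$\log\frac{lM_{v^1}r}{lM_{v^0}r}=\rho^i\big(g+O(\sigma^{\min_ji_j})\big),\tag{4}$$

uniformly over $\theta\in U$ and nonzero nonnegative $l,r$.

*Proof.* Fix a generic $\theta_0\in\Omega$. Note that $s\ge2$, since $D\ge1$. The products $M_x(\theta_0)$ with positive determinant include all the squares, so after normalization they form a Zariski dense subsemigroup of $SL_s(\mathbb R)$. Every such semigroup contains an element whose eigenvalues have pairwise distinct moduli (Goldsheid–Margulis, Benoist–Labourie; see [17, Ch. 6]). Let $M_w$ be such a product, with eigenvalues $\lambda_1>|\lambda_2|>\dots>|\lambda_s|$.

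Near $\theta_0$, choose a holomorphic eigenbasis $S(\theta)$ of $M_w$, real for real $\theta$, and put $N_x=S^{-1}M_xS$. For real $\theta$ we have $(N_x)_{11}=l_wM_xr_w>0$, where $l_w,r_w$ are the Perron vectors of $M_w$ with $l_wr_w=1$. Define

$$\Delta(Z)=Z_{11}Z_{22}-Z_{12}Z_{21},\qquad\varphi(Z)=\Delta(Z)/Z_{11}^2.$$

*Step 1: The differentials at $\theta_0$ of the functions $\varphi(N_y)$, over words $y$ with $\Delta(N_y(\theta_0))\ne0$, span a space of dimension at least $D$.*

It suffices to show that a direction $v$ annihilated by all of them is trivial. Consider the algebraic group of pairs $(Z,\dot Z)$, with $Z\in GL_s(\mathbb C)$ and $\dot Z$ any matrix, multiplied by the Leibniz rule. Let $G$ be the Zariski closure of the semigroup generated by the pairs $(N_a,\partial_vN_a)$ at $\theta_0$ and all scalar pairs. Then $G$ is a group, and by nondegeneracy it projects onto $GL_s(\mathbb C)$.

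By the assumption on $v$ and the scale invariance of $\varphi$, the polynomial identity

$$\Delta(Z)\big[Z_{11}\,d\Delta_Z(\dot Z)-2\Delta(Z)\dot Z_{11}\big]=0\tag{5}$$

holds on the semigroup, and hence on $G$.

The set $\{V:(I,V)\in G\}$ is an algebraic subgroup of a complex vector space, so it is a subspace. It contains the scalars and is invariant under conjugation. It is therefore either $\mathbb CI$ or the space of all matrices. At $(I,V)$, identity (5) reads $V_{22}=V_{11}$, so it is $\mathbb CI$.

Thus $Z\mapsto\dot ZZ^{-1}$ modulo scalars is a well-defined regular cocycle of $GL_s(\mathbb C)$ for the conjugation action. Rational representations of this group are completely reducible, so the cocycle is a coboundary $\Gamma-Z\Gamma Z^{-1}$. Hence

$$\partial_vN_a=\Gamma N_a-N_a\Gamma+c_aN_a.$$

Undoing the change of basis only changes $\Gamma$, and taking real parts gives (2).

*Step 2: Eigenvalue ratios as coordinates.*

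Choose $y_1,\dots,y_D$ for which the differentials in Step 1 are independent. By nondegeneracy, we can also choose a word $p$ with $(N_p)_{12}(N_p)_{21}\ne0$ at $\theta_0$. Put $u_0=w$ and $u_j=w^ky_jw^k$.

Let $E$ and $E'$ be the coordinate projections onto $e_1$ and $e_1\wedge e_2$. As $k\to\infty$, uniformly on a complex neighborhood of $\theta_0$,

$$\lambda_1^{-2k}N_{u_j}\to(N_{y_j})_{11}E,\qquad(\lambda_1\lambda_2)^{-2k}\wedge^2N_{u_j}\to\Delta(N_{y_j})E'.$$

For large $k$, the matrices $N_{u_j}$ and $\wedge^2N_{u_j}$ therefore have simple dominant eigenvalues $\mu_j$ and $\nu_j$, whose spectral projections tend to $E$ and $E'$. For $u_0$, the projections equal $E$ and $E'$.

Let $\rho_j=\nu_j/\mu_j^2$. This is the ratio of the second eigenvalue of $M_{u_j}$ to the first. For real $\theta$ it is real, and $0<|\rho_j|<1$. For $j\ge1$ we have $\rho_j/\rho_0^{2k}\to\varphi(N_{y_j})$ uniformly, and hence with derivatives. So for large $k$ the $D$ forms

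$$d\log|\rho_j|-2k\,d\log|\rho_0|$$

are independent at $\theta_0$. Some $D$ of the functions $\rho_0,\dots,\rho_D$ then have independent differentials. Relabel these, and their words, by $1,\dots,D$.

*Step 3: The two words.*

Let $u=u_1^{i_1}\cdots u_D^{i_D}$ and $z=w^J$, and set

$$v^1=z\,pup\,z\,u\,z,\qquad v^0=z\,pu\,z\,up\,z.$$

On a small real neighborhood $U$ of $\theta_0$, for some $\sigma<1$, we have $M_z=\lambda_1^Jr_wl_w(1+O(\sigma^J))$ entrywise. All factors are nonnegative, so the left side of (4) equals $\log R+O(\sigma^J)$, where

$$R=\frac{(N_{pup})_{11}(N_u)_{11}}{(N_{pu})_{11}(N_{up})_{11}}.$$

By the Cauchy–Binet formula,

$$R-1=\frac{(e_1^\top\wedge e_1^\top N_p)\,(\wedge^2N_u)\,(e_1\wedge N_pe_1)}{(N_{pu})_{11}(N_{up})_{11}}.$$

Replace each power of $N_{u_j}$ and $\wedge^2N_{u_j}$ by its dominant spectral term, increasing $\sigma$ if necessary. The numerator becomes $\prod_j\nu_j^{i_j}\,(g_1+O(\sigma^{\min i_j}))$ and the denominator becomes $\prod_j\mu_j^{2i_j}\,(g_2+O(\sigma^{\min i_j}))$, where $g_1,g_2$ are continuous and do not depend on $i$.

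By Step 2, as $k\to\infty$,

$$g_1(\theta_0)\to(N_p)_{12}(N_p)_{21}\ne0,\qquad g_2(\theta_0)\to(N_p)_{11}^2>0.$$

Fix a large $k$, shrink $U$, take $\sigma\ge\sup_U|\rho_j|$, and put $g=g_1/g_2$. Then $\log R=\rho^i(g+O(\sigma^{\min i_j}))$. Taking $J$ to be a large constant multiple of $\max_ji_j$ absorbs the error $O(\sigma^J)$. □

Interpolation turns these monomials into coordinates that can be changed almost separately.

*Lemma 4:* Under the assumptions of Lemma 3, let $L$ be a large integer and $K=L^D$. There are points $\theta_1,\dots,\theta_K\in\Omega$, pairs of words $(v_j^0,v_j^1)$, $1\le j\le K$, of a common length $b\le CL$, and a matrix $A$ with $\|A\|_{\infty\to\infty}\le e^{CL}$, with the following property. Put

$$F(x)=(\log P_{\theta_f}(x))_{f=1}^K,\qquad\Phi(x)=AF(x).$$

Replacing any occurrence of $v_j^0$ in any sequence by $v_j^1$ changes $\Phi$ by the unit vector $e_j$, up to an error of at most $1/(2K)$ in each coordinate.

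*Proof.* The set $\rho(U)$ contains a cube of some side $h>0$. Take in it a product grid with $L$ equally spaced values on each side, and let the $\theta_f$ be preimages of the grid points. Let $V$ be the matrix $(\rho(\theta_f)^e)$, with columns indexed by $e\in\{0,\dots,L-1\}^D$.

The one-dimensional Lagrange polynomials of the grid have coefficients of modulus at most

$$2^L(L/h)^{L-1}\max_j\frac1{j!\,(L-1-j)!}=e^{O(L)}.$$

So the entries of $V^{-1}$ have modulus at most $e^{C_0L}$, where $C_0$ depends only on $h$ and $D$.

For each $e$, apply Lemma 3 with $i=e+BL\mathbf 1$, where $B$ is a fixed integer with $B\log(1/\sigma)>C_0+1$. Append a common suffix to the two words of each pair to equalize all lengths. The replacement changes $\log P_{\theta_f}$ by

$$d_f\big(\rho(\theta_f)^e+O(\sigma^{BL})\big),\qquad d_f=g(\theta_f)\prod_j\rho_j(\theta_f)^{BL}.$$

Let $A=V^{-1}\operatorname{diag}(1/d_f)$. Its norm is $e^{O(L)}$, and the error in each coordinate is $O(Ke^{C_0L}\sigma^{BL})$, which is at most $1/(2K)$ for large $L$. □

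*Proof of Theorem 1, Part (b).* Let $q=n/\varepsilon$. Apply Lemma 4 with $L=\lfloor(\log q)/(4C)\rfloor$, where $C$ is the constant of that lemma. Reserve $m=\lfloor n/(Kb)\rfloor$ disjoint slots of length $b$ for each $j$. For $\mathbf k\in\{0,\dots,m\}^K$, let $x_{\mathbf k}$ have $v_j^1$ in the first $k_j$ slots reserved for $j$, $v_j^0$ in the other slots reserved for $j$, and fixed symbols elsewhere.

One passes from $x_{\mathbf k}$ to $x_{\mathbf k'}$ by $\|\mathbf k-\mathbf k'\|_1$ replacements, each with an error of $\ell_1$ norm at most $1/2$. Hence

$$\|\Phi(x_{\mathbf k})-\Phi(x_{\mathbf k'})\|_1\ge\tfrac12\|\mathbf k-\mathbf k'\|_1.$$

Within a class, the left side is at most $Kq^{1/4}\varepsilon$. The number of classes is thus at least

$$\left(\frac{m+1}{2Kq^{1/4}\varepsilon+1}\right)^K\ge\left(\frac12\min\Big\{\frac{q^{3/4}}{2K^2b},\frac n{Kb}\Big\}\right)^K\ge q^{K/(2\beta)}$$

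for large $q$, since $n\ge q^{1/\beta}$. □

Positivity cannot simply be dropped from Part (a), even with two states.

*Proposition 1:* Consider the binary sources that start in state 1 and have matrices

$$M_0=\begin{pmatrix}1/4&(3-4\theta)/8\\0&1/2\end{pmatrix},\qquad M_1=\begin{pmatrix}\theta&(3-4\theta)/8\\0&1/2\end{pmatrix},\qquad0.6\le\theta\le0.7.$$

For this family, $\log N(n,1)\ge c\sqrt{n/\log n}$ for some $c>0$ and all large $n$.

*Proof.* Let $S_k=x_1+\dots+x_k$ and $a=\log2/\log(4\theta)$, so that $a$ takes all values in $[0.68,0.78]$. Summing over the time of the change of state gives

$$\log(2^nP(x))=\log(4\theta)\max_{0\le k\le n}(S_k-ak)+O(\log n).$$

Divide $[0,n]$ into $m$ equal intervals and put $a_j=0.78-j/(10m)$. Let $S(t)$ be continuous with $S(0)=0$. On interval $j$, give it either slope $a_j$ throughout, or slopes $a_j+1/(20m)$ and $a_j-1/(20m)$ on the first and second halves.

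All $2^m$ such functions are concave. The value $\max_t(S(t)-a_jt)$ depends only on choice $j$, and that choice changes it by $n/(40m^2)$. Take $m=\lfloor\delta\sqrt{n/\log n}\rfloor$ with $\delta$ small. The binary sequences with partial sums $\lfloor S(k)\rfloor$ then lie in distinct classes. □

The converses below need a stronger fact than Theorem 1(b): every set of sequences with nearly the same likelihood function has small probability.

*Lemma 5:* Let $\mathcal P$ be nondegenerate, $\Omega\subset\Theta$ open, and $0<c<1/2$. There is $\kappa>0$ such that, for all large $n$, one can choose $K\le(\log n)^D$ points $\theta_f\in\Omega$ for which $F=(\log P_{\theta_f})_f$ satisfies

$$P\big(\|F(X^n)-z\|_\infty\le n^{1/2-c}\big)\le e^{-\kappa(\log n)^{D+1}}$$

for all $P\in\mathcal P$ and $z\in\mathbb R^K$.

*Proof.* Apply Lemma 4 with $L=\lfloor\delta\log n\rfloor$, for a small constant $\delta$. Place slots of length $b$ separated by gaps of length $\lceil\log^2n\rceil$, and assign the indices $j=1,\dots,K$ to them cyclically.

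All matrix entries are at least $\gamma$, so the source can be generated as follows. At each time, an independent coin shows heads with probability $p_0=\alpha s\gamma/2$. On heads, the symbol and the next state are drawn uniformly and independently. On tails, they are drawn from the residual kernel.

Call a slot of index $j$ *active* if all its coins show heads and it contains $v_j^0$ or $v_j^1$. Slots are active independently, each with probability $2(p_0/\alpha)^b$, which is at least $n^{-c/2}$ for small $\delta$. By the Chernoff bound, except with probability $Ke^{-\sqrt n}$, every index has at least $m=\lceil n^{1-c}\rceil$ active slots.

On this event, select the first $m$ active slots of each index. Condition on the coins, the set of active slots, and all symbols outside the selected slots. The contents of the selected slots are then determined by independent fair bits $\xi_t$.

Let $x^0$ be the sequence with all $\xi_t=0$, and let $a_t$ be the change in $\Phi$ caused by flipping only $\xi_t$. Flip the bits one at a time, and apply Lemma 2(a) to the gaps adjacent to each slot. This gives

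$$\Big\|\Phi(X^n)-\Phi(x^0)-\sum_t\xi_ta_t\Big\|_\infty=O\big(ne^{CL}\tau^{\log^2n}\big)=o(1).$$

Choose $\delta$ so that also $e^{CL}\le n^{c/8}$. The event in the lemma then forces $\sum_t\xi_ta_t$ into a fixed cube of half-side $R=2n^{1/2-7c/8}$.

We bound this probability by Esseen's method [18]. The function

$$y\mapsto\prod_{j=1}^K\left(\frac{\sin(y_j/2R)}{y_j/2R}\right)^2$$

is at least $2^{-K}$ on $[-R,R]^K$. It is the Fourier transform of a density bounded by $R^K$ and supported on $\|\omega\|_\infty\le1/R$. So the conditional probability is at most

$$(2R)^K\int_{\|\omega\|_\infty\le1/R}\prod_t\big|\cos(\langle\omega,a_t\rangle/2)\big|\,d\omega.$$

In this range $|\langle\omega,a_t\rangle|\le3/(2R)\le\pi$, so the product is at most $\exp(-\frac18\sum_t\langle\omega,a_t\rangle^2)$. By Lemma 4, the $a_t$ can be arranged as the rows of $m$ matrices, each within $1/2$ of the identity in operator norm. Hence $\sum_t\langle\omega,a_t\rangle^2\ge m\|\omega\|_2^2/4$, and the conditional probability is at most

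$$\big(2R\sqrt{32\pi/m}\big)^K\le n^{-cK/4}.$$

Since $K=\lfloor\delta\log n\rfloor^D$, the lemma follows. □

## IV. The stochastic setting

Let $\mathcal P_1\subset\mathcal P_2\subset\cdots$ be positive families, nested as sets of probability laws, with reduced dimensions $D_k$. The main example is

$$\mathcal P_s=\mathcal F_{s,\,4^{-s}/\alpha}.\tag{6}$$

Splitting a state into two copies preserves the law and at most halves the matrix entries. So the families (6) are nested, and their union contains every positive hidden Markov source.

Following the plug-in approach of [3], we estimate the index and make the estimate part of the class. Let $\hat P_x(w)$ be the number of occurrences of the word $w$ in $x$, divided by $n$. For a function $\mu$ on words, put

$$\|\mu\|=\sum_{j\ge1}2^{-j}\max_{|w|=j}|\mu(w)|.$$

Let $k(x)$ be the least $k\le n$ for which some stationary member of $\mathcal P_k$ is within $n^{-1/3}$ of $\hat P_x$. The class $\mathcal M(x)$ consists of the sequences $y$ with $k(y)=k(x)$ that have the same type as $x$ for $\mathcal P_{k(x)}$ at accuracy $\varepsilon=1/n$. If no such $k$ exists, set $k(x)=\infty$ and $\mathcal M(x)=\{x\}$. The simulator draws $Y^n$ uniformly from $\mathcal M(X^n)$.

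*Theorem 2 (Direct):* Let $P$ be a stationary member of $\bigcup_k\mathcal P_k$, and let $k$ be the least index with $P\in\mathcal P_k$. There are $t,C>0$ such that, for all large $n$:

(a) the set $\{y:|\log Q(y)-\log P(y)|>1/n\}$ has probability at most $e^{-tn}$ under both $P$ and $Q$;

(b) $I(X^n;Y^n)\le C(\log n)^{D_k+1}$.

Both statements hold uniformly over the stationary members of $\mathcal P_k$ whose parameters are close to a parameter of $P$.

*Proof.* For $|w|=j$, the statistic $\hat P_x(w)$ has bias at most $j/n$, and changing one symbol changes it by at most $j/n$. Lemma 2(b) and a union bound over the $\alpha^j$ words give

$$\boldsymbol E\max_{|w|=j}|\hat P_{X^n}(w)-P(w)|=O(j^{3/2}/\sqrt n).$$

Thus $\|\hat P_{X^n}-P\|$ has mean $O(n^{-1/2})$, and changing one symbol changes it by at most $2/n$. By Lemma 2(b), $P(k(X^n)>k)\le2\exp(-n^{1/3}/C)$.

The stationary members of $\mathcal P_{k-1}$ form a compact set in the norm $\|\cdot\|$, and this set does not contain $P$. Its distance from $P$ is therefore positive, and remains bounded below at nearby parameters. Lemma 2(b) gives $P(k(X^n)<k)\le e^{-tn}$.

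The output law is $Q(y)=P(\mathcal M(y))/|\mathcal M(y)|$. If $k(y)\ge k$, nestedness and (3) show that $Q(y)$ is within a factor $e^{1/n}$ of $P(y)$. The set $\{y:k(y)<k\}$ is a union of classes, so it has the same probability under $P$ and $Q$. This proves (a).

Let $N_k$ be the number of types for $\mathcal P_k$. Then

$$I(X^n;Y^n)\le H(\mathcal M(X^n))\le\log2+\log N_k+P(k(X^n)\ne k)\,n\log\alpha,$$

and (b) follows from the count in Theorem 1(a). □

The next theorem shows that knowledge of the family would not improve this order. Write $W(y|x)$ for the channel of a simulator and $Q_\theta$ for its output law under $P_\theta$.

*Theorem 3 (Converse):* Let $\mathcal P$ be a nondegenerate positive family, $\Omega\subset\Theta$ open, and $c,t>0$. Suppose that, for all sufficiently large $n$ and simultaneously for all $\theta\in\Omega$, a simulator satisfies

$$P_\theta\{y:|\log Q_\theta(y)-\log P_\theta(y)|>n^{-c}\}\le e^{-tn}.\tag{7}$$

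Then for each $\theta^*\in\Omega$ there is $\kappa>0$ such that, under $P_{\theta^*}$ and for all large $n$,

$$I(X^n;Y^n)\ge\kappa(\log n)^{D+1}.$$

In particular, Theorem 2(b) has the optimal order whenever $\mathcal P_k$ is nondegenerate and $P$ has an interior parameter. Condition (7) constrains only the marginal law of the output. The proof shows that it nevertheless forces the input and the output to have similar likelihood functions.

*Proof of Theorem 3.* We may assume $c<1/2$. Put $\varepsilon=n^{-c}$, $P=P_{\theta^*}$ and $Q=Q_{\theta^*}$. By (7), the total variation distance between $P$ and $Q$ is at most $2\varepsilon$ for large $n$.

By positivity and continuity, $\theta^*$ has a neighborhood $\Omega'\subset\Omega$ on which $P\le e^{tn/2}P_\theta$. Fix $\theta\in\Omega'$, and let $B$ be the exceptional set in (7). Then $P(B)\le e^{-tn/2}$, so $Q(B)\le3\varepsilon$.

Let $\psi=\log(P_\theta/P)$ and $Z=\psi(X^n)-\psi(Y^n)$. We have

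$$\boldsymbol E[e^Z;\,Y^n\notin B]=\sum_{y\notin B}\sum_xP_\theta(x)W(y|x)\frac{P(y)}{P_\theta(y)}=\sum_{y\notin B}P(y)\frac{Q_\theta(y)}{P_\theta(y)}\le e^{\varepsilon}.$$

Hence $\Pr(Z>\log n)=O(\varepsilon)$.

Changing one symbol changes $\psi$ by at most $2\log(1/\gamma)$. By Lemma 2(b), there is $r=O(\sqrt{n\log n})$ with $P(|\psi-\boldsymbol E_P\psi|>r)\le1/n$. Let $\bar\psi$ be $\psi-\boldsymbol E_P\psi$ clipped to $[-r,r]$, and put $\bar Z=\bar\psi(X^n)-\bar\psi(Y^n)$. Then

$$\Pr(\bar Z\ne Z)=O(\varepsilon),\qquad|\boldsymbol E\bar Z|\le4r\varepsilon,\qquad\boldsymbol E\bar Z_+\le\log n+O(r\varepsilon).$$

The first two bounds use the total variation estimate. The third uses $\bar Z_+\le\min(Z_+,2r)$.

Therefore $\boldsymbol E|\bar Z|=2\boldsymbol E\bar Z_+-\boldsymbol E\bar Z=O(r\varepsilon)$. By Markov's inequality, uniformly in $\theta\in\Omega'$,

$$\Pr(|Z|>n^{1/2-c/2})=O\big(n^{-c/2}\sqrt{\log n}\big).\tag{8}$$

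Apply Lemma 5 with $\Omega'$ and $c/4$, and take a union bound in (8) over its $K\le(\log n)^D$ points. With probability tending to one,

$$\|F(X^n)-F(Y^n)-j\mathbf 1\|_\infty\le n^{1/2-c/4}\quad\text{for some integer }|j|\le Cn,$$

namely $j=\lfloor\log P(X^n)-\log P(Y^n)\rfloor$.

Under the product law $P\times Q$, Lemma 5 bounds the probability of this event by $O(n)\exp(-\kappa(\log n)^{D+1})$. The data processing inequality for divergence, applied to its indicator, gives

$$I(X^n;Y^n)\ge(1-o(1))\big(\kappa(\log n)^{D+1}-O(\log n)\big)-\log2.$$

Since $D\ge1$, the claim follows with a smaller $\kappa$. □

## V. The individual sequence setting

Now let the training sequence $x\in\mathcal A^n$ be arbitrary. A simulator is *$\varepsilon$-faithful* for $\mathcal P$ if each of its possible outputs $y$ satisfies $|\log P(x)-\log P(y)|\le\varepsilon$ for all $P\in\mathcal P$. Define the empirical entropy relative to the family by

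$$n\hat H(x)=-\log\max_{P\in\mathcal P}P(x).$$

*Theorem 4:* Let $\mathcal P$ be a nondegenerate positive family. There are $\kappa,C>0$ such that the following hold for all large $n$ and all $\varepsilon\in[1/n,1]$.

(a) Every $\varepsilon$-faithful simulator satisfies, for every $x\in\mathcal A^n$,
$$H(Y^n|x)\le n\hat H(x)-\kappa(\log n)^{D+1}.$$

(b) The uniform draw from the type class of Section III is $\varepsilon$-faithful for every $x$. It satisfies
$$H(Y^n|x)\ge n\hat H(x)-C(\log n)^{D+1}$$
outside a set whose probability is at most $\exp(-(\log n)^{D+1})$ under every $P\in\mathcal P$.

This notion of faithfulness is more demanding, for the sources in $\mathcal P$, than the one used in [2], [3]. In return, the converse has no exceptional sequences and identifies the order of the model cost.

*Proof.* For (a), let $P$ maximize $P(x)$, and let $S$ be the set of possible outputs. Every $y\in S$ satisfies $P(y)\ge P(x)/e$ and $\|F(y)-F(x)\|_\infty\le1$. Lemma 5, with $c=1/4$, gives

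$$|S|\,P(x)/e\le P(S)\le e^{-\kappa(\log n)^{D+1}}.$$

Since $H(Y^n|x)\le\log|S|$, Part (a) follows with a smaller $\kappa$.

For (b), faithfulness follows from (3). Let $\mathcal T(x)$ be the type class of $x$, let $N$ be the number of types, and put $t=(\log n)^{D+1}$. If

$$\log|\mathcal T(x)|<n\hat H(x)-\log N-t-1,$$

then $P(\mathcal T(x))<e^{-t}/N$ for every $P\in\mathcal P$. All such classes together have probability at most $e^{-t}$. Theorem 1(a) bounds $\log N$. □

Finally, we determine how many classes are needed to serve all positive hidden Markov sources at once.

*Corollary 1:*

(a) Let $h(n)\to\infty$ arbitrarily slowly. There are partitions of $\mathcal A^n$, with at most $\exp((\log n)^{h(n)})$ classes for large $n$, such that every positive hidden Markov source $P$ satisfies
$$|\log P(x)-\log P(y)|\le1/n$$
for all $n\ge n_0(P)$ and all $x,y$ in the same class.

(b) Suppose a sequence of partitions has at most $\exp((\log n)^h)$ classes for some fixed $h$ and infinitely many $n$. Then there is a stationary positive hidden Markov source $P$ for which the maximum of $|\log P(x)-\log P(y)|$ within classes is not $O(n^{1-c})$ for any $c>0$.

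*Proof.* For (a), use the types of the family (6) with $\varepsilon=1/n$, letting $s=s(n)$ tend to infinity slowly enough for the bound of Theorem 1(a) to stay below $(\log n)^{h(n)}$.

For (b), take a family (6) with $s\ge2$ and $D+1>h$. Let $\Theta_j$ be the set of $\theta$ for which the maximum under $P_\theta$ is at most $jn^{1-1/j}$ for every $n$. These sets are closed. If the claim fails, they cover $\Theta$, so by Baire's theorem one of them contains an open set $\Omega$. Theorem 1(b), with $\varepsilon=jn^{1-1/j}$, then requires $\exp(c'(\log n)^{D+1})$ classes for some $c'>0$ and all large $n$. This contradicts the assumption. □

For a known positive family and $1/n\le\varepsilon\le1$, a variant of the types permits exact uniform sampling in quasi-polynomial time. Build a trellis of representative words, starting from the empty word. At each level, append every letter to every representative, compute the types at accuracy $\varepsilon/(2n)$ by multiplying truncated power series, and keep one word of each type.

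Inequality (3) is preserved when a letter is appended. So $M_x$ is entrywise within a factor $e^{\varepsilon/2}$ of the matrix of the final representative of $x$, and the terminal nodes define an $\varepsilon$-faithful partition. Counting paths then gives a uniform draw from a class in $\exp(O((\log n)^{D+1}))$ real arithmetic operations. We do not know whether polynomial time is possible, and we have not determined the leading constant in (1).
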